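\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\1}{\mathbf{1}}

\begin{document}

\title{Change Point Localisation in Variable Infectivity Hawkes Processes: Mean-Field and Close-Pair Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the productivity of a Hawkes process is tied to the time of the parent, a step in productivity leaves the mean intensity continuous. We ask how sharply such a step can be dated, and whether mean-field information gives the answer. We consider one step between positive levels, a fixed window, a background rate $n\to\infty$, and a known kernel that starts at lag zero and can be unbounded only there. The minimax rate is set by two terms, one from the mean field and one from close parent--offspring pairs. For temporal kernels behaving like $s^{-p}$ at zero, the pairs take over at $p=3/4$. There the limiting log-likelihood changes from a fractional Brownian motion with drift to a L\'evy process, and beyond it the mean-field rate is too slow by a power of $n$. With exponential lags and Brownian dispersal, the pairs take over at spatial dimension four. In these families, with the other parameters known, we find the limit law of the posterior centre of mass and show that it is locally asymptotically minimax, including at the threshold. The same rate is attained when the background and productivity levels are unknown.
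\end{abstract}

\section{Introduction}

Hawkes processes describe events that trigger further events, and they are widely used for earthquakes and infectious disease \cite{Harte,Hawkes,Ogata}. The expected number of direct offspring of an event is its productivity. An intervention that changes productivity leaves a trace in the record, and a basic task is to date it.

Kresin, Baeumer and Phillips \cite{KBP} distinguish two ways in which such a change can act. Under \emph{variable susceptibility} it rescales the influence of all past events at once, and the intensity jumps. Under \emph{variable infectivity} each event keeps the productivity in force when it occurred, and the mean intensity is continuous. They measure information by a mean-field surrogate, in which random intensities are replaced by their expectations, and they estimate the change time by the posterior centre of mass (CoM). Their change-time formulas concern variable susceptibility with an exponential kernel, and serve only as an optimistic benchmark for variable infectivity \cite[Remark 3.1]{KBP}. We ask how accurately a change in infectivity can in fact be dated, and whether the mean field predicts that accuracy when events are plentiful.

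Change point methods for self-exciting processes include sequential tests \cite{WXX} and offline segmentation \cite{Dion,WYW}. Brandenberger, Mossel and Sridhar \cite{BMS} locate large jumps in a high, possibly random intensity, but a change in infectivity does not itself create such a jump. Sornette \cite{Sornette} dates changes in parent-indexed productivity by a likelihood scan and assesses the error by simulation. Large-background asymptotics for smooth parameters were developed by Chen and Hall \cite{CH}. The closest limit theory concerns Poisson processes, whose intensity is deterministic. There a jump is located at rate $1/n$ \cite{Kutoyants}, while a cusp gives a slower rate and a fractional Brownian limit \cite{Dachian,DKKN}; see \cite{AD} for steep continuous transitions. We know of no earlier optimal rate or limit law for the change time under variable infectivity.

Our main contribution is to determine both, and to show when the mean field predicts them. Let $g$ be the kernel, $g_0$ its temporal marginal and $n$ the background rate. Under the standing conditions of Section~\ref{sec:model}, the information separating two change times at distance $h$ is of order
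\[
n\,\|g_0*\1_{[0,h]}\|_2^2\;+\;h\int g\min(g,n).
\]
The first term is the order of the mean-field surrogate. The second reflects offspring that fall so close to their parents that they stand out from the background. The minimax rate is the $h$ at which the sum equals one. For a temporal kernel $g(s)\sim c_0s^{-p}$ with $1/2<p<1$, it is
\[
n^{-1/(3-2p)}\quad\text{if }p\le 3/4,\qquad n^{-(2-1/p)}\quad\text{if }p\ge 3/4 .
\]
The first expression is the Poisson cusp rate, and the second is not predicted by the mean intensity. Under regular variation conditions we also identify the limiting likelihood ratio, which is a product of independent fractional Brownian and L\'evy factors. The transition does not require a singular lag distribution. With exponential lags, Brownian dispersal is critical in dimension four, and dispersal at constant velocity is critical in the plane.

We pass from likelihood ratios to Bayes estimators by the method of Ibragimov and Has'minskii \cite{IH}, and we use standard Hellinger process and exponential martingale arguments \cite{JS}. The new work lies in a two-sided affinity bound (Proposition~\ref{prop:aff}) and in separating the two sources of information (Lemma~\ref{lem:split}).

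Section~\ref{sec:model} gives the model and some cluster estimates. Section~\ref{sec:rate} derives the optimal rate and Section~\ref{sec:limit} the limit law. Section~\ref{sec:phase} locates the phase transitions, and Section~\ref{sec:unknown} treats unknown levels.

\section{Model and standing assumptions}\label{sec:model}

Events $z_i=(t_i,x_i)$ lie in $S=[0,T]\times\T^d$, where $\T^d=\R^d/\mathbb Z^d$. The case $d=0$ is the purely temporal model. The process $N$ starts empty, and its conditional intensity at $z=(t,x)$ is
\begin{equation}\label{eq:model}
\lambda_\gamma(z)=n+\sum_{t_i<t}\kappa_\gamma(t_i)\,g(z-z_i),\qquad
\kappa_\gamma(s)=\kappa_1\1_{\{s<\gamma\}}+\kappa_2\1_{\{s\ge\gamma\}} .
\end{equation}
The change time $\gamma$ belongs to a nondegenerate interval $\Gamma=[\gamma_-,\gamma_+]\subset(0,T)$. The kernel $g$ is a finite-valued probability density on $(0,\infty)\times\T^d$. Only lags in $(0,T]$ matter, so we set $g=0$ at all other lags, and then $\|g\|_1\le1$. Its temporal marginal is $g_0(s)=\int g(s,x)\,dx$. We let $n\to\infty$ with the other quantities fixed. Until Section~\ref{sec:unknown}, only $\gamma$ is unknown.

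\begin{assumption}[Standing conditions]\label{ass:standing}
The following hold in every statement below.
\begin{enumerate}
\item[(i)] $\kappa_1,\kappa_2>0$ and $\kappa_1\neq\kappa_2$.
\item[(ii)] For every $\delta>0$, $\int_0^\delta g_0>0$ and $g$ is bounded on $[\delta,T]\times\T^d$.
\end{enumerate}
\end{assumption}

Subcriticality is not required. We fix $\bar\kappa\ge\max(\kappa_1,\kappa_2)$. The letters $c,C$ denote positive constants that do not depend on $n$ or on the change times, and $|A|$ is the Lebesgue measure of a set $A$. For a time interval $I$, define the filtered sums
\[
Z_I(z)=\sum_{t_i\in I}g(z-z_i),\qquad Z=Z_{[0,T]}.
\]
The mean intensity is $n\,m_\gamma(t)$, where $m_\gamma=1+g_0*(\kappa_\gamma m_\gamma)$ on $[0,T]$.

A non-explosive point process on $S$ with conditional intensity $\lambda$ has density
\begin{equation}\label{eq:lik}
\exp\Big\{\int_S\log\lambda\,dN-\int_S(\lambda-1)\,dz\Big\}
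\end{equation}
with respect to the unit Poisson process \cite[Section 7.3]{DVJ}. In particular the laws $\PP_\gamma$ of \eqref{eq:model} are equivalent. The CoM estimator $\hat\gamma_n$ is the posterior mean under the uniform prior on $\Gamma$.

We use the cluster representation \cite{HO}. Immigrants form a Poisson process of rate $n$, and an event $z_i$ has a Poisson process of children with intensity $\kappa_\gamma(t_i)g(\cdot-z_i)$. The genealogy is not observed. Choose $b>0$ with
\begin{equation}\label{eq:b}
2\bar\kappa\int e^{-bs}g_0(s)\,ds\le\tfrac12 .
\end{equation}
Let $R$ be the restriction of $\sum_{k\ge1}(2\bar\kappa g)^{*k}$ to lags at most $T$. Then $K:=1+\|R\|_1\le1+e^{bT}$. The next estimates are of a standard kind, and we prove them in the form needed for unbounded kernels.

\begin{lemma}[Cluster estimates]\label{lem:cluster}
Parts (a) and (c) hold for any productivity function with values in $[0,\bar\kappa]$.
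\begin{enumerate}
\item[(a)] With background $n$, the mean intensity lies between $n$ and $Kn$. Ordered pairs of distinct events in a common cluster have mean density at most $n\,q(z-z')$, for a fixed integrable function $q$. Moreover $\Var\int f\,dN\le Cn\|f\|_2^2$.
\item[(b)] The map $(\gamma,t)\mapsto m_\gamma(t)$ is continuous, and $\sup_{\gamma,z}\E_\gamma|\lambda_\gamma(z)-nm_\gamma(t)|=o(n)$.
\item[(c)] Suppose the background is a deterministic function bounded by $\mu_1+\mu_2$, where $\mu_1,\mu_2\ge0$. If $0\le f\le1/K$, then
\[
\log\E\exp\int f\,dN\le2K\big(\|\mu_1\|_\infty\|f\|_1+\|\mu_2\|_1\|f\|_\infty\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The descendants of an event at $w$ have mean density at most $R(\cdot-w)$, which bounds the mean intensity. Given two events in a cluster, either one descends from the other or they descend through different children of a last common ancestor. Hence we may take $q=K(R+R^-+R*R^-)$, where $R^-(z)=R(-z)$. The clusters form a Poisson process, so the variance is the expected sum of the squared cluster totals. This is at most $n(K+\|q\|_1)\|f\|_2^2$.

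(b) The convolution of an integrable and a bounded function is continuous, so each $m_\gamma$ is continuous. Subtracting the equations for $\gamma<\gamma'$ and iterating gives $\|m_\gamma-m_{\gamma'}\|_\infty\le C\|g_0*\1_{[\gamma,\gamma')}\|_\infty$, which tends to zero with $\gamma'-\gamma$. Splitting $g$ at height $\sqrt n$ and using (a) bounds the expectation by $Cn^{3/4}+Cn\int g\1_{\{g>\sqrt n\}}$.

(c) The function $v(z)=f(z)+\int_SR(w-z)f(w)\,dw$ satisfies
\[
v(z)=f(z)+2\bar\kappa\int_Sg(w-z)v(w)\,dw,\quad \|v\|_\infty\le K\|f\|_\infty\le1,\quad\|v\|_1\le K\|f\|_1 .
\]
Let $e^{v_k(z)}$ be the expectation of $\exp\sum f$, with the sum over generations $0,\dots,k$ of a cluster rooted at $z$. Then $v_0=f$ and $v_{k+1}(z)\le f(z)+\bar\kappa\int_Sg(w-z)(e^{v_k(w)}-1)\,dw$. Since $e^y-1\le2y$ on $[0,1]$, induction gives $v_k\le v$. The exponential formula for the Poisson process of clusters bounds the required logarithm by $2\int(\mu_1+\mu_2)v$.
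\end{proof}

\section{Information for the change time}\label{sec:rate}

Moving the change from $\gamma$ to $\gamma+h$ alters the intensity by $D=(\kappa_1-\kappa_2)Z_{[\gamma,\gamma+h)}$. The mean-field recipe of \cite[Section 3.2]{KBP}, applied to this finite difference, replaces the information $\E\int D^2/\lambda$ by $\int(\E D)^2/\E\lambda$. In this section we measure what that replacement omits. Put
\begin{gather*}
V(h)=\int_\R(g_0*\1_{[0,h]})^2\,dt,\qquad\Psi(n)=\int g\min(g,n)\,dz,\\
J_n(h)=nV(h)+h\Psi(n).
\end{gather*}
The function $J_n$ is continuous and strictly increasing from $0$ to $\infty$. Define $h_n$ by
\begin{equation}\label{eq:hn}
J_n(h_n)=1 .
\end{equation}
Let $\tilde g$ be the restriction of $g$ to lags at most $T-\gamma_+$, and define $\tilde g_0,\tilde V,\tilde\Psi$ from it. These lags are observed for every parent with time in $\Gamma$.

\begin{lemma}[Scaling]\label{lem:scale}
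For $h\le T$ and $n\ge1$ we have $V(h)\le C\tilde V(h)$ and $\Psi(n)\le C\tilde\Psi(n)$. Also $h_n=O(n^{-1/2})$ and $nh_n\to\infty$. Finally,
\[
\lfloor u\rfloor\le J_n(uh_n)\le\lceil u\rceil^2\quad(u>0),\qquad J_n(uh_n)\le2u\quad(0<u\le1).
\]
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $\tilde V(h)\ge h^2\|\tilde g\|_1^2/(2T)$, and $\tilde\Psi(n)\ge\tilde\Psi(1)>0$. Since $g-\tilde g$ is bounded, $V(h)\le2\tilde V(h)+Ch^2$ and $\Psi\le\tilde\Psi+C$. This proves the first three claims. Next, $V(h)\le h\|g_0*\1_{[0,h]}\|_\infty=o(h)$ and $\Psi(n)=o(n)$, so $1=J_n(h_n)=o(nh_n)$.

The function $J_n$ is superadditive because $g_0\ge0$. This gives $J_n(uh_n)\ge\lfloor u\rfloor$, and $\lfloor1/u\rfloor J_n(uh_n)\le1$ for $u\le1$. The triangle inequality gives $V(kh)\le k^2V(h)$ for integers $k$, and the remaining bound follows.
\end{proof}

Since $1\le m_\gamma\le K$, the lemma shows that the surrogate is of order $nV(h)$. The rate it predicts is therefore the solution $h_n^{\rm mf}$ of $nV(h)=1$. By superadditivity,
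\begin{equation}\label{eq:min}
\tfrac12\min\{h_n^{\rm mf},1/\Psi(n)\}\le h_n\le\min\{h_n^{\rm mf},1/\Psi(n)\}.
\end{equation}

\subsection{Separation of two change times}

Write $\rho(\gamma,\gamma')=\int\sqrt{d\PP_\gamma\,d\PP_{\gamma'}}$ for the Hellinger affinity. The upper bound below needs care, because a parent that supplies signal also starts a cluster that adds noise.

\begin{proposition}[Two-sided affinity bound]\label{prop:aff}
For $n\ge1$ and $\gamma<\gamma+h$ in $\Gamma$,
\[
e^{-CJ_n(h)}\le\rho(\gamma,\gamma+h)\le e^{-cJ_n(h)} .
\]
\end{proposition}

\begin{proof}
Let $I=[\gamma,\gamma+h)$, $\lambda=\lambda_\gamma$, $\lambda'=\lambda_{\gamma+h}$ and $\Phi(y)=y\min(1,y/n)$.

We construct three processes by thinning one unit Poisson measure on $S\times\R_+$, as in \cite{BM}. The process $N^I$ consists of the atoms with time in $I$ and height at most $n$. The process $N$ has intensity $\sqrt{\lambda\lambda'}$. The process $\bar N$ is the Hawkes process with background $n$ and constant productivity $\bar\kappa$, and its filtered sums are written $\bar Z_I,\bar Z$. Since $n\le\sqrt{\lambda\lambda'}\le n+\bar\kappa Z$, induction over the finitely many events of $\bar N$ gives $N^I\subset N\subset\bar N$. By \eqref{eq:lik},
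\[
\rho=\E e^{-A},\qquad A=\frac12\int_S(\sqrt{\lambda'}-\sqrt\lambda)^2,
\]
with $A$ evaluated on $N$. Both intensities are comparable to $n+Z$, and $|\lambda'-\lambda|=|\kappa_1-\kappa_2|Z_I$. With $Y(z)=\int g(z-w)N^I(dw)$, it follows that
\begin{equation}\label{eq:A}
c_1\int_S\frac{Y^2}{n+\bar Z}\le A\le C\int_S\Phi(\bar Z_I).
\end{equation}

\emph{Step 1: the lower bound.} Split $g$ into $g\1_{\{g\le n\}}$ and $g\1_{\{g>n\}}$, and split $\bar Z_I=Y_1+Y_2$ accordingly. Then $\Phi(\bar Z_I)\le4Y_1^2/n+2Y_2$. Lemma~\ref{lem:cluster}(a) gives
\[
\E\int Y_1^2\le Cn^2V(h)+Cnh\int g^2\1_{\{g\le n\}},\qquad \E\int Y_2\le Cnh\int g\1_{\{g>n\}} .
\]
Thus $\E A\le CJ_n(h)$, and Jensen's inequality applies.

\emph{Step 2: reduction to a Poisson functional.} Put $f=\min(1,Y/n)$ and $Q=\int_S\Phi(Y)=\int_SfY$. Both $n\int f^2$ and $\int f^2Y$ are at most $Q$. Let $N'=\bar N-N^I$ and $f_1(w)=\int_Sg(z-w)f(z)^2\,dz$, so that $f_1\le1$ and $\|f_1\|_1\le Q/n$. For $\varepsilon>0$, completing the square gives
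\[
\int_S\frac{Y^2}{n+\bar Z}\ge\int_S\big\{2\varepsilon fY-\varepsilon^2f^2(n+\bar Z)\big\}\ge(2\varepsilon-2\varepsilon^2)Q-\varepsilon^2\int f_1\,dN' .
\]
The atoms outside $I\times\T^d\times[0,n]$ are independent of $N^I$. Given $N^I$, the process $N'$ is therefore a Hawkes process with productivity $\bar\kappa$ and background
\[
n\1_{\{t\notin I\}}+\bar\kappa Y\le(1+\bar\kappa)n+\bar\kappa Y\1_{\{Y>n\}} .
\]
The last term has integral at most $\bar\kappa Q$. If $c_1\varepsilon^2\le1/K$, Lemma~\ref{lem:cluster}(c) yields
\[
\log\E\Big[\exp\Big(c_1\varepsilon^2\int f_1\,dN'\Big)\,\Big|\,N^I\Big]\le2K(1+2\bar\kappa)c_1\varepsilon^2Q .
\]
Fixing $\varepsilon$ small and using \eqref{eq:A}, we obtain $\rho\le\E e^{-c_2Q}$ for a constant $c_2\in(0,1]$.

\emph{Step 3: the pair term.} The function $\Phi$ is increasing and superadditive. Hence $Q\ge N^I(S)\tilde\Psi(n)/n$, where $\tilde\Psi(n)/n\le1$ and $N^I(S)$ is Poisson with mean $nh$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,
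\[
\E e^{-c_2Q}\le\exp\{-c_2h\tilde\Psi(n)/2\}.
\]

\emph{Step 4: the mean-field term.} For $0\le\alpha\le1$ we have $\Phi(y)\ge\alpha y-n\alpha^2/4$. Take $\alpha=\tilde g_0*\1_I$, which is supported in $[0,T]$. Put $f_2(s)=\int\tilde g_0(t-s)\alpha(t)\,dt$. Then $f_2\le1$ and $\int_If_2=\int\alpha^2=\tilde V(h)$. Therefore $Q\ge\int f_2\,dN^I-n\tilde V(h)/4$, and the Poisson exponential formula gives
\[
\E e^{-c_2Q}\le\exp\{-c_2n\tilde V(h)/4\}.
\]
The geometric mean of the last two bounds, together with Lemma~\ref{lem:scale}, completes the proof.
\end{proof}

\subsection{The optimal rate}

Define the local likelihood ratio $L_n(u)=d\PP_{\gamma+uh_n}/d\PP_\gamma$ for $\gamma+uh_n\in\Gamma$. The $L^1$ distance between two laws is at most $2\sqrt{2(1-\rho)}$. Proposition~\ref{prop:aff} and Lemma~\ref{lem:scale} therefore give
\begin{equation}\label{eq:IH}
\E_\gamma|L_n(u)-L_n(v)|\le C|u-v|^{1/2},\qquad\E_\gamma L_n(u)^{1/2}\le Ce^{-c|u|}.
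\end{equation}
The next lemma is a version of the argument in \cite[Section I.5]{IH}.

\begin{lemma}[Posterior tails]\label{lem:tails}
Let $L$ be a positive measurable process on an interval containing $[0,1]$ or $[-1,0]$. Suppose that $L(0)=1$ and that $L$ satisfies \eqref{eq:IH}. Then $\int L<\infty$ almost surely, and $\Pi(du)=L(u)\,du/\int L$ satisfies $\E\,\Pi(|u|\ge U)\le C'e^{-c'U}$. The new constants depend only on those in \eqref{eq:IH}.
\end{lemma}

\begin{proof}
Let $A$ be an interval of length at most one in $\{|u|\ge U\}$. Comparison with a Riemann sum having $M$ equal cells gives
\[
\E\Big(\int_AL\Big)^{1/2}\le CM^{-1/4}+CM^{1/2}e^{-cU}.
\]
Take $M=\lceil e^{cU}\rceil$ and sum over successive intervals, to get $\E(\int_{|u|\ge U}L)^{1/2}\le Ce^{-cU/4}$. For $\delta\le1$, Markov's inequality applied to $\int|L-1|$ over $[0,\delta]$ or $[-\delta,0]$ gives $\PP(\int L<\delta/2)\le C\delta^{1/2}$. A probability is at most its square root, so
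\[
\E\,\Pi(|u|\ge U)\le C\delta^{1/2}+C\delta^{-1/2}e^{-cU/4}.
\]
Choose $\delta=e^{-cU/4}$.
\end{proof}

\begin{theorem}[Minimax rate]\label{thm:rate}
Under Assumption~\ref{ass:standing}, for all large $n$,
\[
\sup_{\gamma\in\Gamma}\E_\gamma\exp\{c|\hat\gamma_n-\gamma|/h_n\}\le C .
\]
Conversely, for any estimator $\gamma^\dagger$ and any $\gamma,\gamma+h_n\in\Gamma$,
\[
\max_{\gamma'\in\{\gamma,\gamma+h_n\}}\PP_{\gamma'}\big(|\gamma^\dagger-\gamma'|\ge h_n/2\big)\ge c .
\]
The minimax rate is thus $h_n$. It has the order of the mean-field prediction if and only if $h_n^{\rm mf}\Psi(n)=O(1)$.
\end{theorem}

\begin{proof}
The variable $(\hat\gamma_n-\gamma)/h_n$ is the mean of the measure $\Pi_n$ obtained by normalising $L_n$. Lemma~\ref{lem:tails} and Jensen's inequality give the first claim. The two probabilities in the second claim sum to at least $\int\min(d\PP_\gamma,d\PP_{\gamma+h_n})\ge\rho^2/2\ge e^{-2C}/2$. The last claim is \eqref{eq:min}.
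\end{proof}

Because $nh_n\to\infty$, no kernel in our class allows the rate $1/n$ that is associated with a jump in intensity.

\section{Likelihood geometry near the change}\label{sec:limit}

The two terms of $J_n$ give different likelihood shapes. The first adds up many small contributions and is asymptotically Gaussian. In the second, individual pairs can move the log-likelihood by an amount of order one. To obtain a single limit we need the balance between the terms to settle.

\begin{assumption}[Regular variation]\label{ass:rv}
The share $h_n\Psi(n)$ converges to some $\omega\in[0,1]$. If $\omega<1$, then $V$ is regularly varying at zero with index $2H$, where $1/2\le H\le1$. If $\omega>0$, then $y\mapsto|\{g>y\}|$ is regularly varying at infinity with index $-a$, where $1<a<2$.
\end{assumption}

Fix $\gamma$ in the interior of $\Gamma$ and put $m_*=m_\gamma(\gamma)$. Define
\[
\sigma^2=(1-\omega)(\kappa_2-\kappa_1)^2m_*^2\,\chi,\qquad
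\chi=\begin{cases}\displaystyle\frac1{\|g_0\|_2^2}\int_\gamma^T\frac{g_0(t-\gamma)^2}{m_\gamma(t)}\,dt,&g_0\in L^2,\\[2ex]1/m_*,&g_0\notin L^2 .\end{cases}
\]
Let $B_H$ be a standard two-sided fractional Brownian motion. For $H=1$ this means $B_1(u)=uB_1(1)$. Write $k_u(v)=\kappa_1\1_{\{v<u\}}+\kappa_2\1_{\{v\ge u\}}$, and on $\R\times(0,\infty)$ set
\begin{gather*}
\nu(dy)=\omega(2-a)(a-1)y^{-1-a}\,dy,\qquad\pi(dv,dy)=m_*\{m_*+k_0(v)y\}\,dv\,\nu(dy),\\
r_u(v,y)=\frac{m_*+k_u(v)y}{m_*+k_0(v)y}.
\end{gather*}
Let $\mathcal N$ be a Poisson measure with intensity $\pi$, independent of $B_H$. A point $(v,y)$ represents an event at time $\gamma+vh_n$ followed by another at a position where the kernel of the first equals $ny$. The limiting likelihood ratio is
\begin{align}
L(u)&=\exp\big\{\sigma B_H(u)-\tfrac12\sigma^2|u|^{2H}+X(u)\big\},\label{eq:L}\\
X(u)&=\int\log r_u\,d(\mathcal N-\pi)-\int(r_u-1-\log r_u)\,d\pi .\notag
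\end{align}
The Gaussian terms are absent if $\omega=1$, and $\nu=0$, $X=0$ if $\omega=0$. The integrals exist because $|\log r_u|\le C\min(y,1)$, while $r_u=1$ unless $v$ lies between $0$ and $u$. For $\omega>0$, $X$ is on each half-line a L\'evy process with infinitely many jumps and no Brownian part.

\subsection{Separating the mean field from close pairs}

Let $\gamma_n\to\gamma$ and work under $\PP_{\gamma_n}$. Fix $u_1,\dots,u_k\in\R$. Write $\lambda=\lambda_{\gamma_n}$ and $m=m_{\gamma_n}$, and let $D$ be the vector with entries $D_j=\lambda_{\gamma_n+u_jh_n}-\lambda$. Put $\Sigma_{jl}=\sigma^2\,\mathrm{Cov}(B_H(u_j),B_H(u_l))$ and $r=(r_{u_j})_{j\le k}$.

\begin{lemma}[Splitting of information]\label{lem:split}
Let Assumption~\ref{ass:rv} hold. Let $\phi:\R^k\to\mathbb C$ be smooth and compactly supported, with $\phi(0)=0$ and $\nabla\phi(0)=0$. Then, in probability,
\begin{equation}\label{eq:split}
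\int_S\lambda\,\phi(D/\lambda)\,dz\longrightarrow\frac12\sum_{j,l}\partial_j\partial_l\phi(0)\,\Sigma_{jl}+\int\phi(r-1)\,d\pi .
\end{equation}
\end{lemma}

\begin{proof}
Put $F(\ell,x)=\ell\phi(x/\ell)$. This function is homogeneous of degree one and globally Lipschitz on $(0,\infty)\times\R^k$. In particular $|F(\ell,x)|\le C|x|$. For $\ell\ge n$ we also have
\begin{equation}\label{eq:F}
|F(\ell,x)-F(\ell,x')|\le Cn^{-1}(|x|+|x'|)\,|x-x'| .
\end{equation}
Choose $U>\max|u_j|$ and let $I=[\gamma_n-Uh_n,\gamma_n+Uh_n)$. The functions $e_j=\kappa_{\gamma_n+u_jh_n}-\kappa_{\gamma_n}$ are supported in $I$, and $D(z)=\sum_ie(t_i)g(z-z_i)$. Hence $|D|\le CZ_I$. With $\bar D=\E D$, Lemmas~\ref{lem:cluster} and~\ref{lem:scale} give
\begin{equation}\label{eq:Dbar}
\sup|\bar D|\le C\sup\E Z_I=o(n),\qquad n^{-1}\int_S|\bar D|^2\le CnV(2Uh_n)\le C .
\end{equation}

\emph{Step 1: the mean field.} Let $I_n$ be intervals of length $uh_n$ that shrink to $\gamma$. Consider the probability densities $(g_0*\1_{I_n})^2/V(|I_n|)$ on $\R$. If $g_0\in L^2$, they converge in $L^1$ to $g_0(\cdot-\gamma)^2/\|g_0\|_2^2$. Otherwise $V(h)/h^2\to\infty$ by Fatou's lemma, while $g_0*\1_{I_n}=O(h_n)$ outside any neighbourhood of $\gamma$. The densities then converge weakly to a point mass at $\gamma$. In both cases
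\[
n\int_0^T\frac{(g_0*\1_{I_n})^2}{m}\,dt\longrightarrow(1-\omega)u^{2H}\chi .
\]
When $\omega=1$ the limit is zero, because $V(uh)\le\lceil u\rceil^2V(h)$.

Each $e_j$ has constant sign, so $\bar D_j=nm_*(1+o(1))\,g_0*e_j$ uniformly. Each $e_j$ and $e_j-e_l$ is $\pm(\kappa_2-\kappa_1)$ times the indicator of an interval. Polarisation therefore gives $\int_S\bar D_j\bar D_l/(nm)\to\Sigma_{jl}$.

Now expand $\phi$ to second order in $F(\lambda,\bar D)$. The remainder is $O(|\bar D|^3/n^2)$, and its integral tends to zero by \eqref{eq:Dbar}. Also $\E|\lambda^{-1}-(nm)^{-1}|=o(1/n)$ uniformly, by Lemma~\ref{lem:cluster}(b). Thus $\int_SF(\lambda,\bar D)$ converges in $L^1$ to the first term on the right of \eqref{eq:split}.

\emph{Step 2: away from close pairs.} Fix $\varepsilon\in(0,1)$ and let $G=\{g>\varepsilon n\}$. The lags in $G$ tend uniformly to zero, and $\int_Gg\to0$. Since $h_n\Psi(n)\le1$,
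\begin{equation}\label{eq:G}
nh_n\int_Gg\le\varepsilon^{-1},\qquad n^2h_n|G|\le\varepsilon^{-2}.
\end{equation}
If $\omega>0$, Karamata's theorem \cite[Theorem 1.5.11]{BGT} gives
\begin{equation}\label{eq:kar}
\Psi(n)=\int_0^n2y\,|\{g>y\}|\,dy+n\int_n^\infty|\{g>y\}|\,dy\sim\frac{a\,n^2|\{g>n\}|}{(2-a)(a-1)} .
\end{equation}
Hence $\eta(\varepsilon):=\lim_nh_n\Psi(\varepsilon n)$ equals $\omega\varepsilon^{2-a}$ if $\omega>0$, and it is zero if $\omega=0$.

Let $M(z)=\sum_{t_i\in I}\1_G(z-z_i)$ and $\mathcal B=\{M\ge1\}$. For large $n$ we have $\mathcal B\subset S$, and $\E|\mathcal B|\le C\varepsilon^{-2}/n$. Outside $\mathcal B$, $D$ equals the sum $D^\circ$ formed with $g\1_{G^c}$ in place of $g$. The variance bound of Lemma~\ref{lem:cluster} and Young's inequality give
\[
n^{-1}\E\int_S|D^\circ-\bar D|^2\le Ch_n\int_{G^c}g^2+Cnh_n\Big(\int_Gg\Big)^2\le C\eta(\varepsilon)+o(1).
\]
Moreover $\E\int_{\mathcal B}|F(\lambda,\bar D)|\le C\sup|\bar D|\,\E|\mathcal B|\to0$. By \eqref{eq:F}, \eqref{eq:Dbar} and Cauchy--Schwarz,
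\begin{equation}\label{eq:off}
\limsup_n\E\Big|\int_{S\setminus\mathcal B}F(\lambda,D)-\int_SF(\lambda,\bar D)\Big|\le C\sqrt{\eta(\varepsilon)},
\end{equation}
where $C$ does not depend on $\varepsilon$.

\emph{Step 3: close pairs are isolated.} We compare $\int_{\mathcal B}F(\lambda,D)$ with
\[
\Xi=\sum_{t_i\in I}\int_GF\big(nm_*+\kappa_{\gamma_n}(t_i)g(w),\,e(t_i)g(w)\big)\,dw .
\]
A superscript $(i)$ indicates that event $i$ is left out of a sum. We have
\[
(M(z)-1)_+\,Z_I(z)\le\sum_{t_i\in I}\1_G(z-z_i)Z_I^{(i)}(z).
\]
This controls the error in replacing $\int_{\mathcal B}F$ by $\int MF$. The Lipschitz property then gives
\begin{equation}\label{eq:on}
\Big|\int_{\mathcal B}F(\lambda,D)-\Xi\Big|\le C\sum_{t_i\in I}\int_G\big\{|\lambda^{(i)}-nm_*|+Z_I^{(i)}\big\}(z_i+w)\,dw .
\end{equation}
Separate the cluster of $z_i$ from the other clusters. By the Mecke formula \cite[Theorem 4.1]{LP}, when taking expectations we may replace the other clusters by an independent copy of $N$. Lemma~\ref{lem:cluster}(a) handles the pairs within a cluster. The expectation of \eqref{eq:on} is thus at most
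\[
Cnh_n|G|\sup_z\big\{\E|\lambda(z)-nm_*|+\E Z_I(z)\big\}+Cnh_n\int q(w')\int_Gg(w+w')\,dw\,dw' ,
\]
where $z$ ranges over $(I\times\T^d)+G$. The supremum is $o(n)$ by Lemma~\ref{lem:cluster}(b) and \eqref{eq:Dbar}, so the first term tends to zero by \eqref{eq:G}.

For the second term, $G$ is a superlevel set of $g$, so $\int_Gg(w+w')\,dw\le\int_Gg$ for every $w'$. Splitting $q$ at a height $q_0$ bounds the term by
\[
Cnh_n\Big(q_0|G|+\int q\1_{\{q>q_0\}}\cdot\int_Gg\Big)\le\frac{Cq_0}{\varepsilon^2n}+\frac C\varepsilon\int q\1_{\{q>q_0\}} .
\]
Let $n\to\infty$ and then $q_0\to\infty$. It follows that \eqref{eq:on} tends to zero in $L^1$.

\emph{Step 4: summing over parents.} The variable $\Xi$ is linear in $N$, so its variance is at most $Cnh_n(\int_Gg)^2\to0$. Let $\nu_n$ be the image of $n^2h_n\,dw$ under $w\mapsto g(w)/n$. By homogeneity,
\[
\E\,\Xi=\int_{-U}^Um(\gamma_n+vh_n)\int_{y>\varepsilon}\{m_*+k_0(v)y\}\,\phi(r(v,y)-1)\,\nu_n(dy)\,dv .
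\]
The finite measures $y\,\nu_n(dy)$ on $(\varepsilon,\infty)$ converge weakly to $y\,\nu(dy)$. For $\omega>0$, \eqref{eq:kar} gives $\nu_n(y,\infty)\to\nu(y,\infty)$, and Karamata's theorem gives convergence of the total masses. For $\omega=0$ the total mass is at most $h_n\Psi(n)/\varepsilon\to0$. The inner integrand divided by $y$ is bounded and continuous in $y\ge\varepsilon$. Hence $\Xi\to\int_{y>\varepsilon}\phi(r-1)\,d\pi$ in probability.

Combine this with Step 1, \eqref{eq:off} and Step 3, and let $\varepsilon\downarrow0$.
\end{proof}

\subsection{Limit law and efficiency}

\begin{theorem}[Limit law of the centre of mass]\label{thm:limit}
Let Assumptions~\ref{ass:standing} and~\ref{ass:rv} hold, and let $\gamma_n\to\gamma$, an interior point of $\Gamma$. Under $\PP_{\gamma_n}$, the finite-dimensional distributions of $L_n(u)=d\PP_{\gamma_n+uh_n}/d\PP_{\gamma_n}$ converge to those of \eqref{eq:L}. Furthermore,
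\[
\frac{\hat\gamma_n-\gamma_n}{h_n}\longrightarrow\hat u:=\frac{\int_\R uL(u)\,du}{\int_\R L(u)\,du}
\]
in distribution and with all moments. The CoM is locally asymptotically minimax for squared error:
\[
\lim_{\delta\downarrow0}\liminf_{n\to\infty}\inf_{\gamma^\dagger}\sup_{|\gamma'-\gamma|\le\delta}h_n^{-2}\,\E_{\gamma'}(\gamma^\dagger-\gamma')^2=\E\hat u^2,
\]
and the same value is obtained with $\hat\gamma_n$ in place of the infimum over estimators.
\end{theorem}

\begin{proof}
The ratios $1+D_j/\lambda$ and $r_{u_j}$ lie in a fixed compact subset of $(0,\infty)$. Given $\xi\in\R^k$, we may therefore apply Lemma~\ref{lem:split}, after a smooth cutoff, to $|x|^2$ and to
\[
\phi(x)=\prod_j(1+x_j)^{\mathrm i\xi_j}-1-\mathrm i\sum_j\xi_jx_j .
\]
The quadratic part of $\phi$ is $-\frac12(\sum\xi_jx_j)^2-\frac{\mathrm i}2\sum\xi_jx_j^2$. By the Gaussian and Poisson exponential formulas, the right side of \eqref{eq:split}, which we call $\Lambda$, satisfies $e^\Lambda=\E\prod_jL(u_j)^{\mathrm i\xi_j}$.

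Let $\Lambda_n(t)$ be the integral of $\lambda\phi(D/\lambda)$ up to time $t$. Let $\ell_n(t)$ be $\sum_j\xi_j\log L_n(u_j)$ computed from the data up to time $t$. With $f=\prod_j(1+D_j/\lambda)^{\mathrm i\xi_j}$,
\[
e^{\mathrm i\ell_n(t)-\Lambda_n(t)}=\prod_{t_i\le t}f(z_i)\,\exp\Big\{-\int_{[0,t]\times\T^d}(f-1)\lambda\Big\}
\]
is a stochastic exponential and hence a local martingale. Stop it when the running integral of $\lambda|\phi(D/\lambda)|$ reaches a constant $C_0$. The stopped martingale is bounded by $e^{C_0}$ and has mean one. Since $|\phi(x)|\le C|x|^2$, Lemma~\ref{lem:split} shows that, for large $C_0$, the probability of stopping by time $T$ tends to zero. Also $\Lambda_n(T)\to\Lambda$ in probability. Thus $\E e^{\mathrm i\ell_n(T)}\to e^\Lambda$, which is the first claim.

By Fatou's lemma $L$ also satisfies \eqref{eq:IH}. The first inequality there shows that $\int_{-U}^UL_n$ and $\int_{-U}^UuL_n$ are approximated in $L^1$ by Riemann sums, uniformly in $n$, and likewise for $L$. Their ratio therefore converges in distribution. It differs from $(\hat\gamma_n-\gamma_n)/h_n$ by at most $2\int_{|u|>U}|u|\,\Pi_n(du)$. By Lemma~\ref{lem:tails} this tends to zero in $L^1$ as $U\to\infty$, uniformly in large $n$, and the same holds for $L$. Convergence in distribution follows, and Theorem~\ref{thm:rate} gives the moments.

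The sequence $\gamma_n$ was arbitrary. Hence the normalised risk of $\hat\gamma_n$ converges locally uniformly in the interior of $\Gamma$, and its limit $\mathcal R(\gamma)=\E\hat u^2$ is continuous. This proves the claim about $\hat\gamma_n$. For the lower bound, the maximum risk on $\Gamma'=[\gamma-\delta,\gamma+\delta]$ is at least the Bayes risk for the uniform prior on $\Gamma'$. That risk is attained by the CoM on $\Gamma'$, to which the preceding results apply. Fatou's lemma bounds its normalised lower limit by $(2\delta)^{-1}\int_{\Gamma'}\mathcal R$, which tends to $\mathcal R(\gamma)$.
\end{proof}

\section{Phase transitions}\label{sec:phase}

We now evaluate the two terms for two families of kernels. The first is temporal, with
\begin{equation}\label{eq:power}
d=0,\qquad g(s)\sim c_0s^{-p}\quad(s\downarrow0),\qquad c_0>0,\quad0\le p<1 .
\end{equation}
It contains the gamma and Weibull densities of shape $1-p$, and in particular the exponentially tapered Omori law.

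In the second family, $d\ge1$ and lags are exponential. A child at lag $s$ is displaced by $s^\zeta$ times a random vector with density $f$:
\begin{equation}\label{eq:disp}
g(s,x)=\beta e^{-\beta s}\sum_{j\in\mathbb Z^d}s^{-\zeta d}f\Big(\frac{x+j}{s^\zeta}\Big),\qquad f(x)\le C(1+|x|)^{-d-\epsilon},
\end{equation}
where $\beta,\zeta,\epsilon>0$. Brownian dispersal has $\zeta=1/2$, and dispersal at a constant random velocity has $\zeta=1$.

\begin{theorem}[Thresholds for the mean field]\label{thm:phase}
Under Assumption~\ref{ass:standing}, the kernels \eqref{eq:power} and \eqref{eq:disp} satisfy Assumption~\ref{ass:rv}. The minimax rate and the random part of $\log L$ are as follows.
\begin{center}\upshape
\begin{tabular}{llll}
\toprule
Kernel&Order of $h_n$&Share $\omega$&Limit\\
\midrule
$p<1/2$&$n^{-1/2}$&$0$&$B_1$\\
$p=1/2$&$(n\log n)^{-1/2}$&$0$&$B_1$\\
$1/2<p<3/4$&$n^{-1/(3-2p)}$&$0$&$B_{3/2-p}$\\
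$p=3/4$&$n^{-2/3}$&in $(0,1)$&$B_{3/4}$ and $X$, with $a=4/3$\\
$3/4<p<1$&$n^{-(2-1/p)}$&$1$&$X$, with $a=1/p$\\
\midrule
$\zeta d<2$&$n^{-1/2}$&$0$&$B_1$\\
$\zeta d=2$&$n^{-1/2}$&in $(0,1)$&$B_1$ and $X$, with $a=3/2$\\
$\zeta d>2$&$n^{-(1-1/(\zeta d))}$&$1$&$X$, with $a=1+1/(\zeta d)$\\
\bottomrule
\end{tabular}
\end{center}
For $p>3/4$ or $\zeta d>2$, the ratio $h_n^{\rm mf}/h_n$ grows as a positive power of $n$.
\end{theorem}

\begin{proof}
If $g_0\in L^2$, then $V(h)\sim h^2\|g_0\|_2^2$. This covers \eqref{eq:disp}, and \eqref{eq:power} with $p<1/2$.

For $p=1/2$, the ranges $t\le Mh$ and $t\ge\delta$ contribute $O(h^2)$ to $V(h)$ for fixed $M,\delta$. Between them, the ratio of $g*\1_{[0,h]}(t)$ to $c_0ht^{-1/2}$ is uniformly close to one when $M$ is large and $\delta$ is small. Hence $V(h)\sim c_0^2h^2\log(1/h)$. For $p>1/2$, the bound $g(s)\le Cs^{-p}$ and dominated convergence give
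\[
V(h)\sim h^{3-2p}\,\frac{c_0^2}{(1-p)^2}\int_0^\infty\big\{t^{1-p}-(t-1)_+^{1-p}\big\}^2\,dt .
\]

We turn to the level sets. For \eqref{eq:power}, $g$ is bounded if $p=0$, and otherwise $|\{g>y\}|\sim(c_0/y)^{1/p}$. For \eqref{eq:disp}, take $x\in[-\frac12,\frac12)^d$. The terms with $j\ne0$ have a bounded sum. With $a=1+1/(\zeta d)$, a change of variables gives
\[
\big|\{(s,x)\in\R_+\times\R^d:\ s^{-\zeta d}f(x/s^\zeta)>y\}\big|=\frac{y^{-a}}{1+\zeta d}\int f^a .
\]
These sets shrink to the origin as $y\to\infty$, because $s^{-\zeta d}f(x/s^\zeta)\le C\min(s^{-\zeta d},|x|^{-d})$. So $|\{g>y\}|\sim Cy^{-a}$ here too.

By the identity in \eqref{eq:kar}, $\Psi(n)=O(\log n)$ when $a\ge2$ or $g$ is bounded, and then $\omega=0$. When $1<a<2$, both families have $V(h)\sim C_1h^{2H}$ and $\Psi(n)\sim C_2n^{2-a}$. By \eqref{eq:hn} and \eqref{eq:min}, $\omega=0$ if $2-a<1/(2H)$, and $\omega=1$ if $2-a>1/(2H)$. At equality, $n^{2-a}h_n$ converges to the positive root $x$ of $C_1x^{2H}+C_2x=1$, and $\omega=C_2x\in(0,1)$. Finally, $2-a-1/(2H)$ equals
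\[
\frac{(4p-3)(1-p)}{p(3-2p)}\quad\text{for \eqref{eq:power}},\qquad\frac12-\frac1{\zeta d}\quad\text{for \eqref{eq:disp}}.\qedhere
\]
\end{proof}

\begin{corollary}[The regular case]\label{cor:reg}
Suppose that $g_0\in L^2$ and $\Psi(n)=o(\sqrt n)$, as holds for every bounded kernel. For interior $\gamma$, $\sqrt n(\hat\gamma_n-\gamma)$ converges to a centred normal law with variance $1/\mathcal I$, where
\[
\mathcal I=(\kappa_2-\kappa_1)^2\,m_\gamma(\gamma)^2\int_\gamma^T\frac{g_0(t-\gamma)^2}{m_\gamma(t)}\,dt .
\]
\end{corollary}

\begin{proof}
Here $\omega=0$, $H=1$ and $h_n\sim n^{-1/2}/\|g_0\|_2$. Thus $\hat u=B_1(1)/\sigma$, and $\sigma^2\|g_0\|_2^2=\mathcal I$.
\end{proof}

\subsection{Discussion}

The exponent $2-1/p$ has a simple reading. The kernel \eqref{eq:power} exceeds the background at lags below about $n^{-1/p}$, and a parent has a child that soon with probability of order $n^{1-1/p}$. A window of length $h$ holds about $nh$ parents, and hence about $hn^{2-1/p}$ such pairs. For $p>3/4$ the optimal error is of the order of the spacing between them. The intensity still satisfies $\lambda/(nm)\to1$ in mean at every point, by Lemma~\ref{lem:cluster}(b). An accurate mean-field description of the intensity therefore does not imply an accurate description of the information.

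For the temporal exponential kernel used in \cite{KBP}, Corollary~\ref{cor:reg} shows that the mean-field recipe is asymptotically exact. The integrand in $\mathcal I$ is at most $\beta^2e^{-2\beta(t-\gamma)}$. Under variable infectivity the informative layer thus has width of order $1/\beta$, even when the relaxation time $1/\{\beta(1-\kappa_2)\}$ is much longer. Given the observed history, only the direct offspring of events near $\gamma$ depend on where the change is placed.

\section{Estimation with unknown levels}\label{sec:unknown}

In practice the background and the two productivities must be estimated too. The procedure of \cite[Section 6]{KBP} alternates between these parameters and a CoM update. We show that one CoM update after a suitable pilot fit retains the optimal rate.

Let the background be $n\mu$, and let $\theta=(\mu,\kappa_1,\kappa_2)$ lie in a known compact set $\Theta\subset(0,\infty)^3$. The kernel remains known. Take $\bar\kappa$ to bound the productivities near $\Theta$, and let $h_n$ be the rate for the true background. For a right-continuous function $Y$ of bounded variation with $Y(0)=0$, define the residual
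\[
\mathcal E_{\theta,\gamma}Y(t)=Y(t)-\mu t-\int_0^tg_0(t-s)\Big(\int_{[0,s]}\kappa_\gamma\,dY\Big)ds .
\]
Let $Y_n(t)=n^{-1}N([0,t]\times\T^d)$. Minimise $\|\mathcal E_{\theta',\gamma'}Y_n\|_\infty$ over $\Theta\times\Gamma$, and round the first component to the lattice $n^{-1/2}\mathbb Z^3$ to obtain $\tilde\theta_n$. The rounding is Le Cam's discretisation device. Let $\tilde\gamma_n$ be the CoM computed with $\tilde\theta_n$.

\begin{theorem}[Unknown levels]\label{thm:unknown}
Under Assumption~\ref{ass:standing}, for each true $(\theta,\gamma)\in\Theta\times\Gamma$ we have $\tilde\gamma_n-\gamma=O_\PP(h_n)$. If $\sqrt n\,h_n\to0$, then $\tilde\gamma_n-\hat\gamma_n=o_\PP(h_n)$, where $\hat\gamma_n$ uses the true $\theta$. In particular, for interior $\gamma$ the limit distribution is unchanged in the families of Section~\ref{sec:phase} when $p\ge1/2$ or $\zeta d>2$.
\end{theorem}

\begin{proof}
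\emph{Step 1: the pilot.} Let $Y=\E Y_n$. At the true parameters $\mathcal EY=0$, and $\mathcal EY_n$ is a martingale with second moment $O(1/n)$. Doob's inequality gives $\|\mathcal EY_n\|_\infty=O_\PP(n^{-1/2})$. For any $W$ as in the definition of $\mathcal E$, we have $|\int_{[0,s]}\kappa_\gamma\,dW|\le2\bar\kappa\sup_{[0,s]}|W|$. By \eqref{eq:b}, the integral operator in $\mathcal E$ has norm at most $1/2$ for $\sup_te^{-bt}|W(t)|$, at every parameter value. Hence $\|Y_n-Y\|_\infty=O_\PP(n^{-1/2})$. At the minimiser it follows that $\|\mathcal E_{\theta',\gamma'}Y\|_\infty=O_\PP(n^{-1/2})$.

Put $G_0(t)=\int_0^tg_0$, which is continuous on $\R$ and positive for $t>0$. The map $(\theta',\gamma')\mapsto\mathcal E_{\theta',\gamma'}Y$ is continuously differentiable into $C[0,T]$. Its values, and its directional derivatives at the truth, have the form $-\alpha t-G_0*\varsigma$. For a value, $\alpha=\mu'-\mu$ and $\varsigma=(\kappa'_{\gamma'}-\kappa_\gamma)\,dY$. For the derivative in direction $(\alpha,\alpha_1,\alpha_2,\alpha_3)$,
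\[
\varsigma=(\alpha_1\1_{[0,\gamma)}+\alpha_2\1_{[\gamma,T]})\,dY+\alpha_3(\kappa_1-\kappa_2)Y'(\gamma)\,\delta_\gamma .
\]
If such a function vanishes, letting $t\downarrow0$ shows that $\alpha=0$. Titchmarsh's theorem \cite{Titchmarsh}, that left endpoints of supports add under convolution, then gives $\varsigma=0$ on $[0,T)$. So the map vanishes only at the truth, and its derivative there is injective. By compactness its norm is at least $c|(\theta',\gamma')-(\theta,\gamma)|$. Therefore $\tilde\theta_n-\theta=O_\PP(n^{-1/2})$.

\emph{Step 2: the rate.} With probability arbitrarily close to one, $\tilde\theta_n$ takes one of a bounded number of deterministic values within $O(n^{-1/2})$ of $\theta$. It suffices to treat a deterministic sequence $\theta_n=\theta+O(n^{-1/2})$. From now on, primes denote objects computed with $\theta_n$. We have $\lambda'_\gamma/\lambda_\gamma=1+O(n^{-1/2})$ uniformly, so the Kullback--Leibler divergence satisfies
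\[
\mathrm{KL}(\PP\,\|\,\PP')=\E\int_S\lambda\{\lambda'/\lambda-1-\log(\lambda'/\lambda)\}=O(1).
\]
Since $\PP(A)\log\{1/\PP'(A)\}\le\mathrm{KL}+\log2$, events of vanishing $\PP'$-probability have vanishing $\PP$-probability. The constants in Proposition~\ref{prop:aff} are uniform near the true productivities. Changing the background by a bounded factor changes $J_n$ by a bounded factor. Hence $L_n'$ satisfies \eqref{eq:IH} under $\PP'$, and Lemma~\ref{lem:tails} gives
\begin{equation}\label{eq:tailprime}
\int_{|u|>U_n}|u|\,\Pi_n'(du)=o_\PP(1)\qquad\text{for every }U_n\to\infty .
\end{equation}
This proves the rate.

\emph{Step 3: equivalence.} If $\sqrt n\,h_n\to0$, choose $U_n\to\infty$ with $U_n\sqrt n\,h_n\to0$. Let $I=[\gamma-U_nh_n,\gamma+U_nh_n]$. For $|u|\le U_n$, the increment $D=\lambda_{\gamma+uh_n}-\lambda_\gamma$ satisfies $|D|\le CZ_I$ and $D'=D\{1+O(n^{-1/2})\}$. Therefore
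\[
\sup_{|u|\le U_n}|\log L_n'(u)-\log L_n(u)|\le Cn^{-1/2}\Big(\int_S\frac{Z_I}\lambda\,dN+\int_SZ_I\,dz\Big).
\]
The right side has mean $O(U_n\sqrt n\,h_n)\to0$. The two posteriors conditioned on $|u|\le U_n$ thus have density ratio $1+o_\PP(1)$, uniformly in $u$. By Lemma~\ref{lem:tails}, $\Pi_n$ also satisfies \eqref{eq:tailprime}, and $\int|u|\,d\Pi_n=O_\PP(1)$. The two posterior means therefore differ by $o_\PP(1)$.
\end{proof}

\section{Conclusion}

Under variable infectivity, a change in productivity is visible both in the mean intensity and in the frequency of close pairs. For a single step, a known kernel satisfying the standing conditions and a growing background rate, these two effects determine the minimax rate. Under regular variation they also determine the limiting likelihood, and with known levels the centre of mass has the smallest local asymptotic maximum risk. In our two families the mean field gives the correct rate up to $p=3/4$ and $\zeta d=2$. At those thresholds it already misses part of the likelihood, and beyond them it misses the rate.

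Some questions remain open. First, we assume exact times and locations. Rounding limits the pairs that can be seen, and a fixed short-lag cutoff makes the kernel bounded, so the natural next step is a resolution that shrinks with $n$. Second, we do not treat an unknown kernel or an unknown time-varying background, either of which may affect the two sources of information differently. Finally, our limit theorem concerns the centre of mass, and the maximum likelihood estimator would require a further tightness argument.

\end{document}
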